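\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{A Short Proof of Attention-Driven Extremism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hu and Li's \emph{The Politics of Attention}. The theorem concerns the symmetric equilibria of a symmetric two-candidate election with finitely many policies, in which voters have concave, single-peaked utilities with increasing differences and pay an entropy cost for information. It says that equilibrium policies do not depend on the price of attention. It also says that, as this price rises, the set of equilibria that hold a voter's attention weakly shrinks and the smallest policy differential among them weakly grows. Our proof never solves the voter's problem. Two deviations identify the winner, and the convexity of one function of one variable gives all the comparative statics.
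\end{abstract}

\section{Introduction}\label{sec_intro}

In January 1964, Barry Goldwater entered the presidential race offering ``a choice, not an echo.'' A party that might nominate either him or Nelson Rockefeller gave voters good reason to find out what its candidate stood for. In November, he carried six states. A sharp contrast can make an election worth following while the advantage stays with the center.

\citet{huli} obtain both effects in a spatial model with rationally inattentive voters and privately informed candidates. Their Theorem 1 assumes a symmetric environment, finite policy sets, and concave, single-peaked voter utilities with increasing differences. Its first part says that in a symmetric equilibrium the more central candidate wins, whatever the cost of attention. Its second part says that raising this cost removes equilibria from the set that a moderate voter attends to, and so weakly raises the least policy differential in that set. They call this \emph{attention-driven extremism}.

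In this paper, we ask how much one needs to know about optimal attention to prove the theorem. The original argument has three layers. It imports the logit solution of the voter's problem (their Lemma 1). It uses that solution to show that voters near the median are attentive (their Lemmas 0 and 2). Finally, it bounds the policy differential by an expression in the inverse of $e^x+e^{-x}$, and estimates the first and second derivatives of the bound (their Lemma 3).

We replace these layers with three observations.
\begin{enumerate}
\item A policy profile and its mirror image are equally likely. A voter can therefore move support from one to the other without changing her average vote, and this deviation shows which of the two receives more support.
\item A voter with two optimal strategies could toss a coin between them and forget the outcome. This deviation yields uniqueness, and with it symmetry and continuity across voters.
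\item The criterion for paying attention is convex in the reciprocal of the attention cost. Each policy distribution thus holds attention up to a cutoff cost, and the whole second part of the theorem follows.
\end{enumerate}
The proof uses none of the lemmas of \citet{huli}. Beyond elementary analysis, it needs only two textbook properties of mutual information, stated in Section \ref{sec_cost}.

We prove the theorem under its original assumptions, with two clarifications of the statement. We correct a transposition of indices in the displayed winning probability matrix. We also read a minimum over the empty set as $+\infty$, as the original proof implicitly does. Example \ref{exa} shows that the last clause of the theorem needs this convention.

\subsection{Related Literature}

\paragraph{Electoral competition with costly attention}
The closest work is \citet{huli}, and we know of no other proof of their theorem. We retain three of their ideas: pairing voter $t$ with voter $-t$, comparing mirror-image profiles by concavity, and deducing inattention at high costs from the sign of the voter's mean utility difference. \citet{matejkatabellini} and \citet{hulisegal} study inattentive electorates with other sources of uncertainty and other attention technologies.

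\paragraph{Rational inattention}
The cost function is that of \citet{sims}, and \citet{mckay} derive the logit form of optimal choice. Our first deviation is the first-order condition behind that formula, taken in a direction along which the unknown average choice probability drops out.

\paragraph{Uniqueness of optimal attention}
Uniqueness under entropy costs is known; see \citet{caplindean} and \citet{mckay}. \citet{lipnowskiravid} extend it to strictly monotone costs under a linear independence condition. The fact that averaging two choice rules discards information appears in their work, and it is the standard reason why mutual information is convex in the channel. Our second deviation is a direct two-action version of this idea, included to keep the proof self-contained.

\bigskip

Section \ref{sec_model} recalls the model, Section \ref{sec_eqm} states and discusses the theorem, and Section \ref{sec_conclusion} concludes. Appendix \ref{sec_proof} contains the proofs.

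\section{Baseline Model}\label{sec_model}

\subsection{Setup}

\paragraph{Primitives}
Policies and voter types lie in $\Theta=[-1,1]$. Voter types have a continuous distribution function $F$ with full support, and voter $t$ values policy $a$ at $u(a,t)$. Candidates $\alpha$ and $\beta$ choose from finite sets $A_\alpha\subset[-1,0)$ and $A_\beta\subset(0,1]$. Their private types are independent draws from finitely supported distributions $P_\alpha$ and $P_\beta$ on a vector space. When policy $a$ is implemented, a candidate of type $t$ receives $u_+(a,t)$ if he has won and $u_-(a,t)$ if he has lost.

\paragraph{Election game}
The candidates learn their types and choose policies simultaneously, possibly at random. This induces a distribution $\sigma$ over profiles $\ba=(a_\alpha,a_\beta)$. Voter $t$ chooses an \emph{attention strategy} $m_t$, where $m_t(\ba)$ is her probability of voting for $\beta$ at $\ba$. Candidate $\beta$ wins with probability $0$, $1/2$ or $1$ according as his vote share $\int m_t(\ba)\,dF(t)$ is below, equal to or above $1/2$. The winner implements his proposal.

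\paragraph{Equilibrium}
Voter $t$'s gain from choosing $\beta$ over $\alpha$ is
\[
v(\ba,t)=u(a_\beta,t)-u(a_\alpha,t).
\]
In equilibrium, candidates maximize expected utility and each voter maximizes the payoff \eqref{eqn_U} below. A profile outside the support of $\sigma$ is observed perfectly, and there voter $t$ chooses $\beta$ exactly when $v(\ba,t)>0$.

\subsection{Rationally Inattentive Voters}\label{sec_cost}

Let $h(x)=-x\log x-(1-x)\log(1-x)$ be the binary entropy. It is continuous on $[0,1]$, and $h'$ decreases strictly from $h'(0)=+\infty$ to $h'(1)=-\infty$. Under strategy $m$, the mutual information between the profile and the vote is
\[
I(m)=h\big(\mathbb{E}_\sigma[m]\big)-\mathbb{E}_\sigma[h(m)].
\]
Given the \emph{marginal attention cost} $\mu>0$, voter $t$'s payoff is
\begin{equation}\label{eqn_U}
U_t(m)=\mathbb{E}_\sigma\big[m(\ba)v(\ba,t)\big]-\mu I(m).
\end{equation}

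We use two facts about finitely valued random variables $X,Y,C$ \citep[Chapter 2]{cover}. The first is the chain rule $I(X;Y,C)=I(X;Y)+I(X;C\mid Y)$. The second is that $I(X;C\mid Y)\geq0$, with equality if and only if $X$ and $C$ are independent given $Y$.

\section{Equilibrium Analysis}\label{sec_eqm}

The assumptions are those of \citet{huli}.

\begin{assm}\label{assm_sym}
Each of $u$, $u_+$ and $u_-$ is unchanged when both of its arguments change sign. Moreover, $F(t)=1-F(-t)$ and $P_\beta(t)=P_\alpha(-t)$ for all $t$.
\end{assm}

\begin{assm}\label{assm_u}
The function $u$ is continuous, and
\begin{enumerate}[(i)]
\item $u(\cdot,t)$ rises strictly on $[-1,t]$ and falls strictly on $[t,1]$;
\item $u(\cdot,t)$ is concave;
\item whenever $a'>a$, the difference $u(a',t)-u(a,t)$ rises strictly with $t$;
\item for some $\kappa>0$, we have $v(\ba,t)-v(\ba,0)>\kappa t$ for all $t>0$ and $\ba\in A_\alpha\times A_\beta$.
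\end{enumerate}
\end{assm}

\begin{defn}\label{defn_attention}
A voter $t<0$ \emph{pays attention} under $\sigma$ if $\mathbb{E}_\sigma\big[e^{v(\ba,t)/\mu}\big]\geq1$.\footnote{Hu and Li motivate this inequality by the logit solution, but the sets in their theorem are defined by the inequality itself. Our proof also works if the inequality is made strict: the cutoff cost is then excluded.}
\end{defn}

\subsection{An Illustrative Example}

\begin{example}\label{exa}
Let $F$ be uniform, $u(a,t)=-(a-t)^2$ and $A_\beta=-A_\alpha=\{1/4,3/4\}$. Draw each candidate's type uniformly from his policy set, and let $u_+(a,t)=1-4|a-t|$ and $u_-=0$. Winning is worth $1$ at the candidate's own type and $-1$ at his other policy. Proposing his type is therefore always optimal, and the four profiles are then equally likely.

\emph{Who wins.} Every voter gains more from choosing $\beta$ at $(-3/4,1/4)$ than at the mirror image $(-1/4,3/4)$. If she chose $\beta$ less often at the first profile, then moving the two probabilities toward each other would improve her decisions and lower her attention cost. So she does not. Step 3 of the proof turns this comparison into a majority for $\beta$ at the first profile.

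\emph{Who pays attention.} Put $x=1/\mu$. Voter $t=-1/8$ pays attention when
\[
\tfrac14\left(e^{-x/8}+e^{-3x/4}+e^{x/4}+e^{-3x/8}\right)\geq1.
\]
The left side is convex, starts at $1$ with negative slope and tends to infinity. She therefore pays attention exactly when $\mu$ is at most a cutoff, here about $0.21$.
\end{example}

\subsection{Matrix Representation}

A \emph{policy matrix} $\A$ of order $N$ has entries $\ba_{ij}=(-a_i,a_j)\in A_\alpha\times A_\beta$, where $0<a_1<\cdots<a_N$. A \emph{probability matrix} $\Sig=(\sigma_{ij})$ is symmetric, with positive entries that sum to one. The pair $[\A,\Sig]$ is the distribution that puts mass $\sigma_{ij}$ on $\ba_{ij}$. A \emph{winning probability matrix} $\W$ lists $\beta$'s winning probabilities $w_{ij}\in\{0,1/2,1\}$ at these profiles. The rule that the more central candidate wins is the matrix $\widehat{\W}_N$ with entries\footnote{The corresponding display in \citet{huli} interchanges $i>j$ and $i<j$. We follow their verbal statement and their proof: $\beta$ is the more central candidate at $(-a_i,a_j)$ when $i>j$.}
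\[
\widehat w_{ij}=\begin{cases}1&\text{if } i>j,\\ 1/2&\text{if } i=j,\\ 0&\text{if } i<j.\end{cases}
\]

\begin{defn}\label{defn_ic}
$[\A,\Sig]$ is \emph{$\W$-IC} if it is induced by candidate strategies that are mutual best responses when $\W$ gives the winning probabilities at the entries of $\A$ and the off-path rule gives them elsewhere.
\end{defn}

\begin{defn}
$\W$ is \emph{$[\A,\Sig]$-rationalizable} if it results from majority rule under a measurable family $(m_t)_{t\in\Theta}$ of attention strategies that are optimal under $[\A,\Sig]$.
\end{defn}

\subsection{Analysis}

Let $\mathcal{E}(\Sig,\mu)$ be the set of symmetric equilibrium policy matrices: those $\A$ such that $[\A,\Sig]$ is $\W$-IC for some $[\A,\Sig]$-rationalizable $\W$. For $t<0$, let $\mathcal{EA}_t(\Sig,\mu)$ consist of the $\A\in\mathcal{E}(\Sig,\mu)$ such that voter $t$ pays attention under $[\A,\Sig]$. The \emph{policy differential} of $\A$ is
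\[
D(\A)=u(a_1,0)-u(a_N,0).
\]
We set $\min\emptyset=+\infty$.

\begin{thm}[Hu and Li]\label{thm_main}
Let Assumptions \ref{assm_sym} and \ref{assm_u} hold, and let $\Sig$ be a probability matrix of order $N$.
\begin{enumerate}[(i)]
\item For every $\mu>0$, the set $\mathcal{E}(\Sig,\mu)$ equals
\[
\mathcal{E}(\Sig)=\big\{\A:[\A,\Sig]\text{ is }\widehat{\W}_N\text{-IC}\big\}.
\]
\item Let $N\geq2$, and let $t<0$ satisfy $v(\ba,t)>0$ at some entry $\ba$ of some $\A\in\mathcal{E}(\Sig)$. As $\mu$ rises through $(0,\infty)$,
\begin{enumerate}[(a)]
\item $\mathcal{EA}_t(\Sig,\mu)$ weakly shrinks;
\item $\min\{D(\A):\A\in\mathcal{EA}_t(\Sig,\mu)\}$ weakly increases;
\item neither is constant. Indeed, there is $\overline\mu\in(0,\infty)$ such that $\mathcal{EA}_t(\Sig,\mu)$ is non-empty exactly when $\mu\leq\overline\mu$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{sec_proof_main}.
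\end{proof}

Part (i) holds because $\mu$ reaches the candidates only through $\W$, and $\widehat{\W}_N$ is the only matrix that optimal voting can produce. In Part (ii), claim (b) follows from claim (a), since a minimum over a smaller set cannot be smaller. No estimate of the policy differential is needed, and this removes the longest computation in the original proof.

\subsection{Discussions}

\paragraph{The empty set}
Example \ref{exa} satisfies the hypotheses of Part (ii) with $\sigma_{ij}=1/4$ and $t=-1/8$, and it has only one policy matrix of order two. The minimum in (b) equals $1/2$ for as long as the set is non-empty. Hence (c) cannot be strengthened to say that the minimum takes two finite values.

\paragraph{Role of the assumptions}
Parts (iii) and (iv) of Assumption \ref{assm_u} matter only for showing that the mean of $v(\cdot,t)$ has the sign of $t$, and either one suffices. The proof therefore also covers $u(a,t)=-|a-t|$, which satisfies (iv) but fails the strictness in (iii).

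\paragraph{Policy differential}
The original proof also supplies a lower bound on $D(\A)$. The theorem does not require one, but a simpler, weaker bound that visibly increases with $\mu$ takes one line.

\begin{cor}\label{cor_bound}
Under Assumptions \ref{assm_sym} and \ref{assm_u}, if $t<0$ and $\A\in\mathcal{EA}_t(\Sig,\mu)$, then $D(\A)\geq\sqrt{2\kappa|t|\mu}$.
\end{cor}

\begin{proof}
See Appendix \ref{sec_proof_cor}.
\end{proof}

\section{Concluding Remarks}\label{sec_conclusion}

In the symmetric model, identifying the winner requires only a ranking of each voter's behavior at two mirror-image profiles. The comparative statics require only a cutoff cost for each policy distribution. Neither calls for a formula for optimal attention. We have treated the baseline theorem of \citet{huli} and make no claim about their results on noisy news.

\appendix

\section{Omitted Proofs}\label{sec_proof}

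\subsection{Proof of Theorem \ref{thm_main}}\label{sec_proof_main}

Fix $[\A,\Sig]$. Write $v_{ij}(t)=v(\ba_{ij},t)$ and $\overline v(t)=\sum_{i,j}\sigma_{ij}v_{ij}(t)$, and view a strategy as a matrix $m\in[0,1]^{N\times N}$. The assumptions on $u$ give
\begin{align}
&v_{ij}(-t)=-v_{ji}(t);\label{eqn_mirror}\\
&v_{ij}(t)\geq v_{ji}(t)\text{ for } i>j,\text{ strictly if } t=0;\label{eqn_order}\\
&\overline v(t)\text{ has the sign of } t.\label{eqn_sign}
\end{align}
Indeed, \eqref{eqn_mirror} is the symmetry of $u$. Next, $v_{ij}(t)-v_{ji}(t)=g(a_j)-g(a_i)$, where $g(a)=u(a,t)+u(-a,t)$. Being even and concave, $g$ is nonincreasing on $[0,1]$. At $t=0$ it equals $2u(\cdot,0)$ and decreases strictly there. This gives \eqref{eqn_order}. Finally, $\overline v(0)=0$ by \eqref{eqn_mirror} and $\sigma_{ij}=\sigma_{ji}$, and $\overline v$ is strictly increasing by Assumption \ref{assm_u}(iii).

\paragraph{Part (i).}
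Definition \ref{defn_ic} does not involve $\mu$, so it suffices to show that $\widehat{\W}_N$ is the one and only $[\A,\Sig]$-rationalizable matrix. If $N=1$, then $I\equiv0$, every voter $t\neq0$ follows the sign of $t$ by \eqref{eqn_sign}, and the election is tied. Let $N\geq2$.

\medskip
\noindent\textbf{Step 1.} \emph{If $m$ is optimal for $t$ and $i>j$, then $m_{ij}\geq m_{ji}$. If $t=0$, these two entries are not both $1/2$.}

Raise $m_{ij}$ by $\varepsilon$ and lower $m_{ji}$ by $\varepsilon$. Since $\sigma_{ij}=\sigma_{ji}$, the mean of $m$ is unchanged, so the right derivative of $U_t$ at $\varepsilon=0$ is
\[
\sigma_{ij}\Big[v_{ij}(t)-v_{ji}(t)+\mu\big(h'(m_{ij})-h'(m_{ji})\big)\Big].
\]
Suppose that $m_{ij}<m_{ji}$, or that $t=0$ and $m_{ij}=m_{ji}=1/2$. Then a small transfer is feasible, and by \eqref{eqn_order} the derivative is positive, possibly $+\infty$. This contradicts optimality.

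\medskip
\noindent\textbf{Step 2.} \emph{Each voter $t$ has exactly one optimal strategy $m(t)$, and it is continuous in $t$.}

An optimum exists by compactness. Suppose that $m\neq m'$ are both optimal. Toss a fair coin $C$, independent of the profile $X$, and draw the vote $Y$ from $m$ on heads and from $m'$ on tails. This implements $n=(m+m')/2$. By independence and the chain rule,
\[
\tfrac12I(m)+\tfrac12I(m')=I(X;Y\mid C)=I(X;Y,C)=I(n)+I(X;C\mid Y).
\]
Hence $U_t(n)=\max U_t+\mu I(X;C\mid Y)$, which forces $X$ and $C$ to be independent given $Y$. Both votes have positive probability because $m\neq m'$. Let $p$ and $q$ be the probabilities of heads given $Y=\beta$ and given $Y=\alpha$. Conditional independence says that, for all $i,j$,
\[
\tfrac12m_{ij}=p\,n_{ij},\qquad \tfrac12(1-m_{ij})=q\,(1-n_{ij}).
\]
Adding gives $\tfrac12=q+(p-q)n_{ij}$. If $p=q$, then $p=1/2$ and $m=n=m'$, which is excluded. So $n$ is constant, and then so are $m=2pn$ and $m'=2n-m$. A constant strategy $c$ earns $c\,\overline v(t)$. Two distinct constants can thus be optimal only if $\overline v(t)=0$. But then $t=0$ and the constant $1/2$ is optimal too, contrary to Step 1.

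Since $U_t(m)$ is jointly continuous, every limit point of $m(s)$ as $s\to t$ is optimal for $t$, and so equals $m(t)$. By compactness, $m(s)\to m(t)$.

\medskip
\noindent\textbf{Step 3.} \emph{The more central candidate wins.}

For any strategy $m$, put $m^\dagger_{ij}=1-m_{ji}$. Then $I(m^\dagger)=I(m)$, and \eqref{eqn_mirror} gives $U_{-t}(m^\dagger)=U_t(m)-\overline v(t)$. By uniqueness,
\begin{equation}\label{eqn_pair}
m_{ij}(-t)=1-m_{ji}(t).
\end{equation}
Since $F$ is symmetric and has no atoms, $\beta$'s vote share at $\ba_{ij}$ is
\[
\int_{-1}^1m_{ij}(t)\,dF(t)=\frac12+\int_0^1\big[m_{ij}(t)-m_{ji}(t)\big]\,dF(t).
\]
Let $i>j$. The last integrand is nonnegative by Step 1 and continuous by Step 2. It is positive at $t=0$, where the two entries sum to one by \eqref{eqn_pair} and are not both $1/2$ by Step 1. As $F$ has full support, the integral is positive. It changes sign when $i$ and $j$ are interchanged, and it vanishes when $i=j$. Majority rule therefore yields exactly $\widehat{\W}_N$.

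\paragraph{Part (ii).}
For $\A\in\mathcal{E}(\Sig)$, put
\[
\varphi(x)=\sum_{i,j}\sigma_{ij}\,e^{x\,v_{ij}(t)}.
\]
This function is convex, with $\varphi(0)=1$ and $\varphi'(0)=\overline v(t)<0$. So $\{x>0:\varphi(x)<1\}$ is an interval $(0,x_{\A})$ with $0<x_{\A}\leq\infty$. Moreover, $x_{\A}$ is finite if some $v_{ij}(t)>0$, because then $\varphi(x)\to\infty$. Voter $t$ pays attention exactly when $\varphi(1/\mu)\geq1$, so by Part (i),
\[
\mathcal{EA}_t(\Sig,\mu)=\big\{\A\in\mathcal{E}(\Sig):\mu\leq1/x_{\A}\big\},
\]
where $1/\infty=0$. These sets shrink as $\mu$ rises, which proves (a) and hence (b). The set $\mathcal{E}(\Sig)$ is finite, so the largest cutoff $\overline\mu=\max_{\A}1/x_{\A}$ is finite, and it is positive by the hypothesis on $t$. For $\mu\leq\overline\mu$ the set is non-empty and the minimum is finite. For $\mu>\overline\mu$ the set is empty and the minimum is $+\infty$. This proves (c). \qed

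\subsection{Proof of Corollary \ref{cor_bound}}\label{sec_proof_cor}

As in \citet{huli}, Assumption \ref{assm_u}(iv) and \eqref{eqn_mirror} give $v_{ij}(t)\leq v_{ij}(0)-\kappa|t|$, while $v_{ij}(0)=-v_{ji}(0)$ and $|v_{ij}(0)|\leq D(\A)$. Pairing $(i,j)$ with $(j,i)$ and using the standard inequality $\cosh y\leq e^{y^2/2}$, we get
\[
1\leq\sum_{i,j}\sigma_{ij}e^{v_{ij}(t)/\mu}
\leq e^{-\kappa|t|/\mu}\cosh\frac{D(\A)}{\mu}
\leq\exp\left(\frac{D(\A)^2}{2\mu^2}-\frac{\kappa|t|}{\mu}\right).
\]
The last exponent is therefore nonnegative, which is the claim. \qed

\begin{thebibliography}{9}

\bibitem[Caplin and Dean(2013)]{caplindean}
Caplin, A. and M. Dean (2013): ``Behavioral Implications of Rational Inattention with Shannon Entropy,'' NBER Working Paper 19318.

\bibitem[Cover and Thomas(2006)]{cover}
Cover, T. M. and J. A. Thomas (2006): \emph{Elements of Information Theory}, 2nd ed., Wiley.

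\bibitem[Hu and Li(2019)]{huli}
Hu, L. and A. Li (2019): ``The Politics of Attention,'' arXiv:1810.11449, draft of January 2019.

\bibitem[Hu et~al.(2019)]{hulisegal}
Hu, L., A. Li and I. Segal (2019): ``The Politics of Personalized News Aggregation,'' arXiv:1910.11405.

\bibitem[Lipnowski and Ravid(2023)]{lipnowskiravid}
Lipnowski, E. and D. Ravid (2023): ``Predicting Choice from Information Costs,'' arXiv:2205.10434, draft of April 2023.

\bibitem[Mat\v{e}jka and McKay(2015)]{mckay}
Mat\v{e}jka, F. and A. McKay (2015): ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model,'' \emph{American Economic Review}, 105(1), 272--298.

\bibitem[Mat\v{e}jka and Tabellini(2021)]{matejkatabellini}
Mat\v{e}jka, F. and G. Tabellini (2021): ``Electoral Competition with Rationally Inattentive Voters,'' \emph{Journal of the European Economic Association}, 19(3), 1899--1935.

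\bibitem[Sims(2003)]{sims}
Sims, C. A. (2003): ``Implications of Rational Inattention,'' \emph{Journal of Monetary Economics}, 50(3), 665--690.

\end{thebibliography}

\end{document}
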